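# Conditional Least Squares without a Parametric Curve and the Exact Forecasting Horizon of a Run-off Triangle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long-tailed claims are reserved by fitting a decay curve to a run-off triangle and projecting it. Nearly all curves in use are completely monotone, and we assume only this property. For a triangle with $n$ development years, power decay and serially dependent errors, conditional least squares over all completely monotone curves behaves like a model with $(1+\rho)\log^2 n/(2\pi^2)$ parameters. Here $n^\rho$ is the squared signal-to-noise ratio of the late development. For independent Gaussian errors this is minimax, constant included.

The development in year $H\ge n$ can be forecast consistently if and only if $H=o(n\log n)$. At the critical horizon, the forecasts compatible with the data fill an explicit interval, whose endpoints are series over zeros of Bessel functions. This yields prediction bounds for the reserve that are valid for all completely monotone curves and cannot be improved to first order. Their leading term depends neither on the copula of the errors nor on the confidence level.

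*Keywords:* claims reserving, tail factor, complete monotonicity, conditional least squares, minimax risk, value at risk

## 1. Introduction

An insurer must reserve for payments made long after the last development year of its run-off triangle. The usual remedy is to fit a parametric curve to the development factors and to extend it; see Sherman (1984), Boor (2006), Herman et al. (2013) and Evans (2015).

Pešta and Okhrin (2014) turned this practice into the conditional mean and variance (CMV) model with dependent errors. They argued that a fixed number of parameters forecasts more precisely than the chain ladder of Mack (1993), proved consistency of conditional least squares (CLS), and pointed out that the fitted curve can be projected beyond the triangle. Their final target was a high quantile of the reserve.

All of this presumes that the chosen curve is right, and they list eleven candidates. We ask how much of such a forecast is supported by the triangle itself. Our starting point is that, after subtracting one, ten of the eleven candidates are *completely monotone*, that is, mixtures of exponentials. (Three of them need a parameter restriction, given in Section 3.) We keep this property, drop the formula, and obtain three sharp answers.

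1. Not knowing the curve costs $(1+\rho)\log^2n/(2\pi^2)$ parameters, compared with $n$ for the chain ladder. The CLS estimate attains this constant without tuning (Theorem 4).
2. The triangle determines the development up to year $o(n\log n)$ and no further (Corollary 6). At the critical horizon, the exact limiting range of the compatible forecasts is given by Theorem 7, which is the main result.
3. The smallest valid prediction bound for the reserve at this horizon is found with its constant, and it is attained (Theorem 8).

The closest asymptotic theory for reserves is due to Steinmetz and Jentsch (2022, 2024). They treat Mack's model up to the last observed development year, with quickly decaying variances, and find that the process error dominates. Beyond the triangle we find the opposite. Merz and Wüthrich (2013) estimate tail factors within a parametric model. Van Oirbeek (2026) and Van Oirbeek and Verdonck (2026) study which components of reserve uncertainty a paid triangle identifies.

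Estimation under complete monotonicity goes back to Jewell (1982); see also Gao et al. (2010) and Balabdaoui and de Fournas-Labrosse (2020). The number of resolvable exponentials was studied through singular values by Bertero et al. (1982). We know of no earlier sharp minimax constant for the constrained least squares estimate.

For deterministic perturbations and a *fixed* extrapolation point, Brown and Grabovsky (2024) found the arcsine exponent that appears in Theorem 5; compare Demanet and Townsend (2019). That exponent is theirs. We need a version that is local and uniform in the horizon, because the main result concerns the regime where their exponent tends to zero. There we use the extremal functions of Carneiro and Littmann (2014, 2017), in the manner of the Chebyshev–Markov inequalities. Optimizing over a confidence set of curves follows Donoho (1988) and Stark (1992).

Section 2 fixes the notation and Section 3 the model. Section 4 treats estimation, Section 5 forecasting beyond the triangle, and Section 6 the reserves. Section 7 gives a numerical illustration and Section 8 concludes.

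## 2. Claims Reserving Notation

Let $Y_{i,j}$ be the cumulative claims of accident year $i\in\{0,\dots,n\}$ after $j\ge0$ development years. The data are $\mathcal D_n=\{Y_{i,j}:i+j\le n\}$. The *reserve up to the horizon* $H\ge n$ is
$$R_H=\sum_{i=0}^n(Y_{i,H}-Y_{i,n-i}).$$
Limits are taken as $n\to\infty$. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. We write $\mathbb H=\{z\in\mathbb C:\Re z>0\}$.

## 3. Completely Monotone CMV Model

Let $\mathcal M$ be the convex cone of sequences $\theta_j=\int_{[0,1]}x^j\mu(dx)$, $j\ge0$, where $\mu$ is a finite positive measure. Each has the analytic extension $\theta(z)=\int_{(0,1]}x^z\mu(dx)$ to $\mathbb H$. It satisfies $\theta(j)=\theta_j$ for $j\ge1$ and $|\theta(z)|\le\theta(\Re z)\le\theta_0$.

The curves of Pešta and Okhrin (2014, Section 3) have the form $1+\theta$ with $\theta\in\mathcal M$, except for $1+\alpha_1^{-\alpha_2^j}$. The two curves involving $\exp\{-j^{\alpha_2}\}$ or $\exp\{-\alpha_1j^{\alpha_2}\}$ require $\alpha_2\le1$, and $\alpha_1^{\alpha_2^{-j}}$ requires $\alpha_1,\alpha_2>1$. For the variance we take their power decay with proportional volatility.

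**Definition 1 (Model).** For some $\theta\in\mathcal M$ and $b>0$,
$$Y_{i,j+1}=(1+\theta_j)Y_{i,j}+(j+1)^{-b}\,Y_{i,j}\,\varepsilon_{i,j}.$$
The rows $(Y_{i,0},\varepsilon_{i,0},\varepsilon_{i,1},\dots)$ are iid, and their law does not depend on $\theta$. The value $Y_{i,0}>0$ is independent of the errors. The errors of a row form a centered stationary sequence with a continuous marginal law and absolutely summable autocovariances $\gamma_l$. We put $\sigma^2=\sum_{l\in\mathbb Z}\gamma_l$.

Any copula-based Markov chain with summable autocovariances is allowed. We treat $b$ as known; Section 8 removes this assumption from the forecasting results. The natural inner product is
$$\langle u,v\rangle=\sum_{j=0}^{n-1}w_ju_jv_j,\qquad w_j=(n-j)(j+1)^{2b},$$
with norm $\|\cdot\|$. It involves only the first $n$ terms of a sequence.

The sharp results are local at a true curve with power decay.

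**Assumption P.** The true curve is $\theta^*_j=\int_0^\infty e^{-js}g(s)\,ds$ with $g$ integrable. For some $1<a<1+b$, $\alpha>0$ and $K\ge1$,
$$g(s)\sim\alpha s^{a-1}/\Gamma(a)\quad(s\downarrow0),\qquad g(s)\ge c\,s^{a-1}e^{-Ks}\quad(s>0).$$

Then $\theta^*(t)\sim\alpha t^{-a}$. This covers Sherman's inverse power curve. It also covers the mean curve $\alpha_1\alpha_2j^{-1-\alpha_2}\exp\{\alpha_1j^{-\alpha_2}\}$ chosen by Pešta and Okhrin for their data, with $a=1+\alpha_2$. No procedure below uses $a$, $\alpha$ or $K$. Put
$$\rho=2(1+b-a)>0,\qquad S(t)=nt^{\rho-1},\qquad \tau=\frac{\rho}{\pi}\log n,\qquad N=n\tau .$$
Up to constants, $S(t)$ is the squared signal-to-noise ratio of the development years in $[t/2,t]$. Note that $S(t)\ge n^{\min(1,\rho)}$ on $[1,n]$.

The impossibility statements need some regularity of the errors.

**Assumption R.** Shifting finitely many errors by constants $u_{i,j}$ changes their joint law by at most $C(\sum u_{i,j}^2)^{1/2}$ in total variation.

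This holds for iid errors with finite Fisher information. It also holds for Markov errors whose bivariate density is smooth and positive with finite Fisher information for location, since the score is then a sum of martingale differences. Under Assumption R, the laws of $\mathcal D_n$ under $\theta$ and $\theta'$ satisfy
$$d_{TV}(\mathsf P_\theta,\mathsf P_{\theta'})\le C\|\theta-\theta'\|.\tag{1}$$

The next lemma supplies many completely monotone curves near $\theta^*$.

**Lemma 1.** *Let $a>1$, and let $B$ be analytic on $\mathbb H$ and real on $(0,\infty)$, with $|B|\le\delta$. Then $z^{-a}B(z)=\int_0^\infty e^{-sz}h(s)\,ds$ with $|h(s)|\le C\delta s^{a-1}$. In particular, under Assumption P the sequence $\theta^*_j+(j+K)^{-a}B(j+K)$ lies in $\mathcal M$ if $\delta$ is small enough.*

*Proof.* The integral $h(s)=\frac1{2\pi i}\int_{\Re z=x}e^{sz}z^{-a}B(z)\,dz$ converges absolutely and does not depend on $x>0$. Letting $x\to\infty$ shows that $h(s)=0$ for $s\le0$. Taking $x=1/s$ gives the bound. Fourier inversion gives the representation. The shift by $K$ multiplies $h$ by $e^{-Ks}$, and the result is dominated by $g$ for small $\delta$. ∎

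## 4. Estimation of the Development Curve

**Definition 2 (CLS estimate).** The estimate $\widehat\theta$ is any measurable minimizer over $\theta\in\mathcal M$ of
$$\sum_{i+j<n}\frac{[Y_{i,j+1}-(1+\theta_j)Y_{i,j}]^2}{(j+1)^{-2b}\,Y_{i,j}^2}.$$

Let $Z_j$ be the average of $Y_{i,j+1}/Y_{i,j}-1$ over column $j$, and let $\xi=Z-\theta^*$. Then $\widehat\theta$ minimizes $\|Z-\theta\|$. It exists because the first $n$ coordinates of $\mathcal M$ form a closed cone.

Let $\mathcal M_a(A)=\{\theta\in\mathcal M:\theta_j\le A(j+1)^{-a}\text{ for all }j\}$. Lemmas 2 and 3 and Theorem 4(i) hold for any $0\le a<1+b$ and do not use Assumption P.

Put $q=\lceil(2b+8)\log_2n\rceil$. Split $\{1,\dots,n-1\}$ into the blocks $[T/2,T)$ with $T=n,n/2,n/4,\dots$. Let $\mathcal V\subset\mathbb R^n$ consist of the vectors that are polynomials of degree at most $q$ on each block, with a free coordinate $j=0$. Then $\dim\mathcal V=O(\log^2n)$.

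**Lemma 2.** *Let $\theta^*\in\mathcal M_a(A)$, $\theta\in\mathcal M$, $\Delta=\theta-\theta^*$ and $r=\|\Delta\|$. For large $n$:*

1. *$\theta(t)+\theta^*(t)\le C(1+t)^{-a}(1+rn^{-c})$ for $0<t\le n$;*
2. *$\operatorname{dist}(\Delta,\mathcal V)\le n^{-2}(1+r)$;*
3. *$|\Delta(t)|\le C(1+r)\,q^2(nt^{1+2b})^{-1/2}$ for $q^5\le t\le n$.*

*Proof.* For $t\ge8$, the interval $[t/4,t/2]$ contains at least $t/8$ integers, each with $w_j\ge cnt^{2b}$. One of them therefore has $|\Delta_j|\le Cr\,t^{-a}S(t)^{-1/2}$. Since $\theta(t)+\theta^*(t)\le2\theta^*_j+|\Delta_j|$, part 1 follows. For $t<8$ use $j=0$.

By part 1, $|\Delta|\le C(1+r)$ on the disc with center $3T/4$ and radius $T/2$. The Taylor polynomial of degree $q$ thus approximates $\Delta$ on $[T/2,T]$ within $C(1+r)2^{-q}$. As $\sum w_j\le n^{2+2b}$, this proves part 2.

Let $T\ge q^5$, and let $p$ be a polynomial of degree at most $q$ with maximum modulus $M$ on $[T/2,T]$. Markov's inequality gives $|p'|\le4q^2M/T$. Hence $|p|\ge M/2$ at $m\ge cT/q^2$ consecutive integers of the block. The sum of $n-j$ over these integers is at least $nm/2$ if $T\le n/2$, and at least $m^2/2$ if $T=n$. Writing $\|\cdot\|_T$ for the norm restricted to the block, we get
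$$M\le Cq^2(nT^{1+2b})^{-1/2}\|p\|_T.\tag{2}$$
Applying (2) to the Taylor polynomial proves part 3. ∎

**Lemma 3.** *For every subspace $V\subset\mathbb R^n$, the orthogonal projection $P_V$ satisfies $\mathsf E\|P_V\xi\|^2\le C\dim V$. Uniformly over $V\subset\mathcal V$,*
$$\mathsf E\|P_V\xi\|^2=\sigma^2\dim V+o(\log^2n).$$

*Proof.* Let $\|v\|=1$ and $x_j=\sqrt{w_j}\,v_j$, with $x_j=0$ for $j\ge n$. Then
$$\mathsf E\langle\xi,v\rangle^2=\sum_{j,k<n}x_jx_k\,\gamma_{j-k}\sqrt{\frac{n-\max(j,k)}{n-\min(j,k)}}\le\sum_l|\gamma_l|,\tag{3}$$
which gives the first claim.

Now let $v\in\mathcal V$ be supported on the blocks with $T\ge q^5$. Within such a block, (2) and Markov's inequality give
$$|x_j|\le Cq^2T^{-1/2}\|v\|_T,\qquad |x_{j+1}-x_j|\le Cq^4T^{-3/2}\|v\|_T+C|x_j|\Big(\frac1T+\frac1{n-j}\Big).$$
Hence $\max_jx_j^2$ and $\sum_j(x_{j+1}-x_j)^2$ are $O(1/q)$, including the jumps between blocks. For each fixed lag $l$, the terms of (3) with $j-k=l$ therefore sum to $\gamma_l+o(1)$. By dominated convergence, (3) tends to $\sigma^2$ uniformly in $v$.

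The vectors of $V$ with this support form a subspace of codimension $O(\log n\log\log n)$ in $V$. Summing over an adapted orthonormal basis finishes the proof. ∎

Define
$$d_n=\frac1{\pi^2}\int_1^n\log S(t)\,\frac{dt}t=\frac{1+\rho}{2\pi^2}\log^2n .$$

**Theorem 4 (Effective number of parameters).**

*(i) For every $A$,*
$$\sup_{\theta\in\mathcal M_a(A)}\mathsf E_\theta\|\widehat\theta-\theta\|^2\le(\sigma^2+o(1))\,d_n .$$

*(ii) Let Assumption P hold, and let the errors be iid with finite Fisher information $\mathcal I$ for location. For every $\delta>0$ and every estimate $\widetilde\theta$,*
$$\sup\Big\{\mathsf E_\theta\|\widetilde\theta-\theta\|^2:\ \theta\in\mathcal M,\ \sup_j|\theta_j/\theta_j^*-1|\le\delta\Big\}\ge(\mathcal I^{-1}-o(1))\,d_n .$$

For iid Gaussian errors $\mathcal I^{-1}=\sigma^2$, so the two bounds agree. The unconstrained factors $Z_j$ have risk $\gamma_0n$.

*Proof.* Both parts use Blaschke products with nearly geometric zeros, an idea going back to Newman (1964). Let $\phi(u)=\log\coth(|u|/2)$. Then
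$$\Big|\frac{e^u-e^v}{e^u+e^v}\Big|=e^{-\phi(u-v)},\qquad\int_{\mathbb R}\phi=\frac{\pi^2}2 .$$

(i) Let $\theta^*\in\mathcal M_a(A)$ be the true curve, $\Delta=\widehat\theta-\theta^*$ and $r=\|\Delta\|$. Fix a small $\eta>0$ and then a large $\ell$. Cover $[1,n]$ by the intervals $[T,e^\ell T)$ with $T=1,e^\ell,e^{2\ell},\dots$.

By Lemma 2, the function $f(\zeta)=\Delta(T(1+\zeta)/2)$ is bounded on $\mathbb H$ by $CT^{-a}(1+r)$. The interval $[T,e^\ell T)$ corresponds to a subset of $\zeta\in[1,e^{\ell+1}]$. Put $1/\kappa=(1+\eta)\pi^{-2}\log S(T)$. Let $B$ be the Blaschke product with zeros $e^{m\kappa}$ for all integers $m$ with $m\kappa\in[-\sqrt\ell,\ell+1+\sqrt\ell]$. As $\phi$ decreases on $(0,\infty)$, we have on $[1,e^{\ell+1}]$
$$-\log|B|\ge\frac2\kappa\int_\kappa^{\sqrt\ell}\phi\ge\Big(\frac12+\frac\eta4\Big)\log S(T)$$
for large $\ell$ and $n$.

In the Hardy space $H^2(\mathbb H)$, write $f/(1+\zeta)=f_0+Bf_1$ with $f_0\perp BH^2$. The function $f_0$ lies in a fixed space of dimension $\deg B$, and $\|f_1\|_{H^2}\le C\sup|f|$. So $(1+\zeta)f_0$ approximates $f$ on $[1,e^{\ell+1}]$ within $C(1+r)T^{-a}S(T)^{-1/2-\eta/4}$. The weights on the interval sum to at most $CT^{2a}S(T)$, so the error in norm is at most $C(1+r)S(T)^{-\eta/4}$.

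Taking real parts and adding up the intervals gives a deterministic subspace $V'$ with
$$\dim V'\le(1+3\eta)d_n,\qquad\operatorname{dist}(\Delta,V')\le n^{-c}(1+r).$$
Let $V=P_{\mathcal V}V'$. Since $\widehat\theta$ is a projection onto a convex set containing $\theta^*$, Lemma 2 gives
$$r^2\le\langle\xi,\Delta\rangle\le\|P_V\xi\|\,r+\varrho\,(1+r),\qquad\varrho=n^{-c}\|P_{\mathcal V}\xi\|+n^{-2}\|\xi\| .$$
Hence $r\le\|P_V\xi\|+\varrho+\sqrt\varrho$. By Lemma 3, $\mathsf E\varrho^2\to0$ and $\mathsf E\|P_V\xi\|^2\le(1+3\eta)\sigma^2d_n+o(d_n)$. Let $\eta\downarrow0$.

(ii) Let $\lambda(u)=(1-\eta)\pi^{-2}\log S(e^u)$, which is affine with bounded slope. Choose as many points $u_1<\dots<u_d$ in $[\eta\log n,\log n]$ as possible such that $\int_{u_m}^{u_{m+1}}\lambda=1$. Then $d=(1-O(\eta))d_n$.

Put $t_m=e^{u_m}$ and $B_m(z)=\prod_{l\ne m}(z-t_l)/(z+t_l)$. We have $B_m(t_l)=0$ for $l\ne m$, and
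$$-\log|B_m(t_m)|\le\int_{u_1}^{u_d}\phi(u-u_m)\lambda(u)\,du\le\frac{1-\eta}2\log S(t_m)+C .$$
For $x$ in the cube $\max|x_m|\le d^{-2}$, let
$$\Delta_x(t)=(t+K)^{-a}\sum_mx_mB_m(t+K).$$
By Lemma 1, $\theta^*+\Delta_x\in\mathcal M$, and its relative distance from $\theta^*$ is $O(1/d)$.

If $|x_m|=d^{-2}$, then $|\Delta_x(t_m-K)|\ge cd^{-2}t_m^{-a}S(t_m)^{-(1-\eta)/2}$. Part 3 of Lemma 2 then forces $\|\Delta_x\|\ge n^c$. So the linear map $x\mapsto\Delta_x\in\mathbb R^n$ is injective, and the image of the cube contains the centered ball of radius $n^c$ in a $d$-dimensional subspace.

Let $v_1,\dots,v_d$ be an orthonormal basis of this subspace, and consider the submodel $\theta^*+\sum y_mv_m$ with $|y_m|\le\log n$. Its Fisher information is $\mathcal I$ times the identity. The van Trees inequality (Gill and Levit, 1995) with a smooth product prior bounds the risk from below by $d/(\mathcal I+C\log^{-2}n)$. Let $\eta\downarrow0$. ∎

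## 5. Forecasting beyond the Triangle

From now on Assumption P holds. Put
$$\mathcal B(r)=\{\theta\in\mathcal M:\|\theta-\theta^*\|\le r\},$$
and let $1\le r_n=n^{o(1)}$. By Theorem 4, $\widehat\theta\in\mathcal B(\log^2n)$ with probability tending to one. By (1), no test separates $\theta^*$ from a curve in $\mathcal B(o(1))$. We show that these two neighborhoods lead to asymptotically the same forecasts.

### 5.1. The Forecasting Horizon

We use the following change of variable. The cosine maps the strip $|\Re v|<\pi/2$ onto $\mathbb H$ and identifies only $v$ with $-v$. With $m=n+K$, the relation
$$\cos v=m/z\tag{4}$$
therefore turns an even analytic function of $v$ on the strip into an analytic function of $z\in\mathbb H$. For $0<z\le m$, the variable $v$ is purely imaginary.

**Theorem 5 (Error at all horizons).**

*(i) Let $\eta\in(0,1)$ and $X>0$. For large $n$, all $\theta\in\mathcal B(r_n)$ and all $n\le t\le XN$,*
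$$|\theta(t)-\theta^*(t)|\le Ct^{-a}\exp\{-(1-\eta)\tau\arcsin(n/t)\}.$$
*Moreover, $\theta(t)\le C\min(t,N)^{-a}$ for all $t>0$.*

*(ii) There is $\Delta$ with $\theta^*+\Delta\in\mathcal B(1)$ such that, for all $t\ge n$,*
$$\Delta(t)\ge ct^{-a}\exp\{-\tau\arcsin(n/t)\}.$$

*Proof.* (i) Let $\Delta=\theta-\theta^*$ and $M_t=\sup_{0<s\le t}s^a(\theta(s)+\theta^*(s))<\infty$. Lemma 2 gives $M_n\le C$. Fix $t\ge n$, a small $\kappa>0$ and an integer $p\ge2a+2b+\rho$. Consider
$$f(z)=t^a\Delta(z)\Big(\frac z{z+t}\Big)^p\qquad\text{on the disc }\Omega=\{\Re(t/z)>\kappa\}.$$
On $\Omega$ we have
$$|\Delta(z)|\le M_t\min(\Re z,t)^{-a},\qquad\min(\Re z/t,1)\ge\kappa\min(|z|/t,1)^2,\qquad\Big|\frac z{z+t}\Big|\le\min(|z|/t,1).$$
Hence $|f|\le\kappa^{-a}M_t$ on $\Omega$.

For $\sqrt n\le s\le n$, part 3 of Lemma 2 gives $|f(s)|\le Cr_nq^2n^{-\rho/2}$. For $0<s\le\sqrt n$, we have $|f(s)|\le M_n(s/t)^{p-a}\le Cn^{-\rho/2}$. Thus $|f|\le e^{-(1-o(1))\pi\tau/2}$ on $(0,n]$, uniformly in $t$ and $\theta$.

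The map
$$z\mapsto\arcsin\frac{t/z-\kappa}{t/n-\kappa}$$
sends $\Omega\setminus(0,n]$ conformally onto the strip with real parts in $(0,\pi/2)$. The slit corresponds to the right edge. The image of $t$ is real and at least $\arcsin((1-\kappa)n/t)$. For small $\kappa$, this is at least $(1-\eta/2)\arcsin(n/t)$ for every $t\ge n$. The three-lines theorem now yields
$$t^a|\Delta(t)|\le C(1+M_t)\exp\{-(1-\eta)\tau\arcsin(n/t)\},\qquad t\ge n.\tag{5}$$

It remains to bound $M_t$. Take $\eta=1/2$ in (5), and use $\theta+\theta^*\le2\theta^*+|\Delta|$ and $\tau\arcsin(n/t)\ge N/t$. This gives
$$M_{xN}\le C+Ce^{-1/(2x)}(1+M_{xN}),$$
with $C$ independent of $x$. For a small fixed $x$ we conclude that $M_{xN}\le C$. Since $\theta$ is nonincreasing, $\theta(t)\le C\min(t,N)^{-a}$ and $M_{XN}\le C$. Inserting this into (5) proves (i).

(ii) With (4), let $Q(z)=e^{-\pi\tau/2}\cosh(\tau v)$. Then $|Q|\le1$ on $\mathbb H$ and $|Q|\le n^{-\rho/2}$ on $(0,m]$. For real $z\ge m$, we have $Q(z)\ge\frac12e^{-\tau\arcsin(m/z)}$. Put
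$$\Delta(t)=c\,(t+K+m)^{-a}Q(t+K).$$
For small $c$, Lemma 1 with $B(z)=c\,(z/(z+m))^aQ(z)$ shows that $\theta^*+\Delta\in\mathcal M$. Also $\|\Delta\|^2\le c^2n^{-2a-\rho}\sum w_j\le c^2$. Finally, $\arcsin(m/(t+K))\le\arcsin(n/t)+Cn^{-1/2}$ for $t\ge n$. ∎

**Corollary 6 (Forecasting horizon).** *Let Assumption R hold and let $H=H_n\ge n$. An estimate with $\widetilde\theta_H/\theta_H\to1$ in probability, uniformly over $\theta\in\mathcal B(1)$, exists if and only if $H=o(n\log n)$. In that case the CLS estimate has this property.*

*Proof.* Theorem 4(i) with $a=0$ shows that $\widehat\theta\in\mathcal B(\log^2n)$ with probability tending to one, uniformly over $\theta\in\mathcal B(1)$. If $N/H\to\infty$, apply Theorem 5(i) to $\widehat\theta$ and to $\theta$.

Otherwise $H\ge cN$ along a subsequence. Take $\Delta$ from Theorem 5(ii) and a small fixed $\delta>0$. By (1), the curves $\theta^*$ and $\theta^*+\delta\Delta$ give laws at total variation distance at most $1/2$. The ratio of their values at $H$ stays away from one, so no estimate is consistent under both. ∎

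### 5.2. Exact Envelopes at the Critical Horizon

Let $j_{\nu,1}<j_{\nu,2}<\dots$ be the positive zeros of the Bessel function $J_\nu$. For $x>0$, define
$$\Psi_-(x)=\frac{4x^a}{\Gamma(a)}\sum_{l\ge1}\frac{j_{a-1,l}^{2a-2}}{J_a(j_{a-1,l})^2}\,e^{-xj_{a-1,l}^2},$$
$$\Psi_+(x)=\Gamma(a+1)(4x)^a+\frac{4x^a}{\Gamma(a)}\sum_{l\ge1}\frac{j_{a,l}^{2a-2}}{J_{a-1}(j_{a,l})^2}\,e^{-xj_{a,l}^2}.$$

**Theorem 7 (Exact envelopes).** *The following hold locally uniformly in $x\in(0,\infty)$.*

*(i) Uniformly over $\theta\in\mathcal B(r_n)$,*
$$\Psi_-(x)-o(1)\le\frac{\theta(xN)}{\theta^*(xN)}\le\Psi_+(x)+o(1).$$

*(ii) There are $\theta_n^\pm\in\mathcal M$, not depending on $x$, such that*
$$\|\theta_n^\pm-\theta^*\|\to0,\qquad\frac{\theta^\pm_n(xN)}{\theta^*(xN)}\to\Psi_\pm(x).$$

The proof uses two published facts. Let $\mu_0(dk)=|k|^{2a-1}dk/\Gamma(a)$ on $\mathbb R$, so that $\int e^{-xk^2}d\mu_0=x^{-a}$. Let $\mu_\pm$ be the even discrete measures with
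$$\int e^{-xk^2}d\mu_\pm=x^{-a}\Psi_\pm(x).$$
Their atoms lie at $\pm j_{a-1,l}$ for $\mu_-$, and at $0$ and $\pm j_{a,l}$ for $\mu_+$.

* **Quadrature** (Grozev and Rahman, 1995; Ghanem and Frappier, 1998). If $F\in L^1(\mu_0)$ is even and entire of exponential type at most $2$, then $\int F\,d\mu_0=\int F\,d\mu_-=\int F\,d\mu_+$.
* **One-sided approximation** (Carneiro and Littmann, 2017). For each $x>0$ there are real entire functions $F_\pm\in L^1(\mu_0)$ of exponential type at most $2$ such that $F_-(k)\le e^{-xk^2}\le F_+(k)$ on $\mathbb R$ and $\int F_\pm\,d\mu_0=x^{-a}\Psi_\pm(x)$.

The Gaussian is not of exponential type, so the second fact gives $\Psi_-<1<\Psi_+$.

We write $\widehat\psi(y)=\int e^{-iyk}\psi(k)\,dk$. For a signed measure $\varsigma$ of polynomial growth and $u\in\mathbb H$,
$$\int e^{-k^2/u}\,\varsigma(dk)=\frac{\sqrt u}{2\sqrt\pi}\,\widehat\varsigma\big[e^{-uy^2/4}\big],\tag{6}$$
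where the brackets denote the action of a distribution on a function of $y$.

*Proof of (i). Step 1: every limit agrees with $\mu_0$ at low frequencies.* Take any $\theta_n\in\mathcal B(r_n)$. By Theorem 5(i), the functions $N^a\theta_n(N\zeta)/\alpha$ are bounded by $C\min(\Re\zeta,1)^{-a}$. Along a subsequence they converge locally uniformly on $\mathbb H$ to a completely monotone function. By Bernstein's theorem, the limit is $f(\zeta)=\int e^{-\zeta k^2}\mu(dk)$ with $\mu$ even and positive. Also $\mu[-R,R]\le e\,f(R^{-2})\le CR^{2a}$ for $R\ge1$.

Let $\varsigma=\mu-\mu_0$, and let $W(u)$ be the left-hand side of (6). For $\Re u\ge1$ we have $\Re(1/u)\ge|u|^{-2}$, so $|W(u)|\le C|u|^{2a}$. For real $u\ge1$, Theorem 5(i) gives $|W(u)|\le Cu^ae^{-(1-\eta)u}$. The Phragmén–Lindelöf principle in the two quadrants yields
$$|W(u)|\le C|u|^{2a}e^{-(1-\eta)\Re u},\qquad\Re u\ge1 .$$

Let $\varphi\in C_c^\infty(-\infty,1-2\eta)$ and $\widetilde\varphi(u)=\int e^{us}\varphi(s)\,ds$. For every $p$ we have $|\widetilde\varphi(u)|\le C_p|u|^{-p}e^{(1-2\eta)\Re u}$ on $\mathbb H$. For $R\ge1$, the inversion formula
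$$\varphi(y^2/4)=\frac1{2\pi i}\int_{\Re u=R}\widetilde\varphi(u)e^{-uy^2/4}\,du$$
converges in the Schwartz space. By (6),
$$\widehat\varsigma\big[\varphi(y^2/4)\big]=\frac1{2\pi i}\int_{\Re u=R}\widetilde\varphi(u)\,2\sqrt{\pi/u}\;W(u)\,du=O(e^{-\eta R}).$$
Letting $R\to\infty$ shows that the left-hand side is zero. Every even test function on $(-2,2)$ has the form $\varphi(y^2/4)$ for some $\eta>0$ (Whitney, 1943), and $\widehat\varsigma$ is even. Hence $\widehat\varsigma=0$ on $(-2,2)$.

*Step 2: comparison.* Fix $x>0$ and $\lambda\in(0,1)$. Let $F(k)=F_+(\lambda k)$, where $F_+$ is the majorant for the parameter $x/\lambda^2$. Then $F\ge e^{-xk^2}$ and $\int F\,d\mu_0=x^{-a}\Psi_+(x/\lambda^2)$. Moreover, $F\in L^1(\mathbb R)$ and $\widehat F$ is supported in $[-2\lambda,2\lambda]$.

Choose $\chi$ with $\widehat\chi\in C_c^\infty$ and $0\le\chi\le1=\chi(0)$. For small $\delta$, the Fourier transform of $F(k)\chi(\delta k)$ lies in $C_c^\infty(-2,2)$. By Step 1,
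$$\int e^{-xk^2}\chi(\delta k)\,d\mu\le\int F(k)\chi(\delta k)\,d\mu=\int F(k)\chi(\delta k)\,d\mu_0 .$$
Letting $\delta\downarrow0$ and then $\lambda\uparrow1$ gives $f(x)\le x^{-a}\Psi_+(x)$. The minorant gives $f(x)\ge x^{-a}\Psi_-(x)$ in the same way. The sequence $\theta_n$ was arbitrary, so (i) follows. ∎

*Proof of (ii). Step 3: smooth perturbations nearly reach the envelopes.* Fix an integer $p>a$. Let $\mathcal T$ be the space of real even $\psi$ with $\widehat\psi\in C_c^\infty(\mathbb R\setminus[-2,2])$ and $\psi(k)=O(k^{2p})$ at zero. Let
$$\mathcal H=\{\Gamma(a)|k|^{1-2a}\psi:\psi\in\mathcal T\}\subset C_0(\mathbb R\setminus\{0\}).$$
Fix $L>1$ and a sign, and put $\Phi(k)=\int_{1/L}^Le^{-xk^2}dx$. We claim that
$$V:=\sup\Big\{\pm\int\Phi h\,d\mu_0:\ h\in\mathcal H,\ h\ge-1\Big\}\ \ge\ \pm\int\Phi\,d(\mu_\pm-\mu_0).\tag{7}$$

We may assume $V<\infty$. By scaling, $\pm\int\Phi h\,d\mu_0\le V\sup h^-$ on $\mathcal H$, where $h^-$ is the negative part. The Hahn–Banach theorem extends this functional to $C_0(\mathbb R\setminus\{0\})$ under the same sublinear bound. The extension equals $-\int h\,d\varpi$ for a positive measure $\varpi$ of mass at most $V$, which we may take even. Hence the measure
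$$\Phi(k)\,dk\pm\Gamma(a)|k|^{1-2a}\varpi(dk)\tag{8}$$
annihilates $\mathcal T$.

Extend (8) to an even tempered distribution on $\mathbb R$ by subtracting from the test function, on $[-1,1]$, its Taylor polynomial of degree $2p-1$. On the even $\psi$ with $\widehat\psi\in C_c^\infty(\mathbb R\setminus[-2,2])$, this distribution vanishes whenever $\psi(0),\psi''(0),\dots,\psi^{(2p-2)}(0)$ do. On that space it is therefore a linear combination of these functionals.

Subtracting the combination leaves an even distribution $F$ with spectrum in $[-2,2]$ that equals (8) away from zero. By the Paley–Wiener–Schwartz theorem, $F$ is entire of exponential type at most $2$. Moreover, $\pm(F-\Phi)\mu_0=\varpi$. Thus $\pm(F-\Phi)\ge0$ on $\mathbb R$ and $F\in L^1(\mu_0)$. The quadrature formula gives
$$V\ge\pm\int(F-\Phi)\,d\mu_0=\pm\int(F-\Phi)\,d\mu_\pm\pm\int\Phi\,d(\mu_\pm-\mu_0).$$
The first term on the right is nonnegative, which proves (7).

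*Step 4: each smooth perturbation can be hidden from the triangle.* Let $h\in\mathcal H$ correspond to $\psi\in\mathcal T$, and suppose that $h\ge-1+\delta$ for some $\delta>0$. Put $D_h(\zeta)=\int e^{-\zeta k^2}h\,d\mu_0$. By (6),
$$G(u):=u^{-a}D_h(1/u)=\frac{u^{1/2-a}}{2\sqrt\pi}\int\widehat\psi(y)e^{-uy^2/4}\,dy .$$
The moments of $\widehat\psi$ of order below $2p$ vanish, and its support avoids $[-2,2]$. So $G$ is continuous on the closure of $\mathbb H$, and for some $\eta>0$,
$$|G(u)|\le C\min(|u|,|u|^{-1})^{1/2}\,e^{-(1+\eta)\Re u}.\tag{9}$$

Using (4), define the analytic function
$$B_n(z)=\Big(\frac z{z+m}\Big)^a\Big[G\big(\tau(\tfrac\pi2-v)\big)+G\big(\tau(\tfrac\pi2+v)\big)\Big],$$
which is real on $(0,\infty)$. We claim that
$$\sup_{z\in\mathbb H}|B_n(z)-G(m\tau/z)|\to0.\tag{10}$$

Choose the root $v$ with $\Re v\ge0$. The second term in the bracket is then $O(e^{-\pi\tau/2})$. Put $y=\pi/2-v$, so that $\sin y=m/z$ and $0<\Re y\le\pi/2$. In this strip $|\sin y|\ge2|y|/\pi$. If $\tau|y|\ge R$, then both $G(\tau y)$ and $G(\tau\sin y)$ are $O(R^{-1/2})$ by (9). If $\tau|y|\le R$, then $\tau y-\tau\sin y\to0$ and $z/(z+m)=1/(1+\sin y)\to1$ uniformly. Uniform continuity of $G$ now gives (10).

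Let $\Delta_n(t)=\alpha(t+K)^{-a}B_n(t+K)$. It has three properties.

*It preserves complete monotonicity.* We have
$$z^{-a}G(m\tau/z)=\frac1{\Gamma(a)}\int_0^\infty e^{-sz}s^{a-1}h(\sqrt{m\tau s})\,ds .$$
By (10) and Lemma 1, $\Delta_n$ is the Laplace transform of
$$\frac\alpha{\Gamma(a)}\,s^{a-1}e^{-Ks}\big[h(\sqrt{m\tau s})+o(1)\big],$$
where $o(1)$ is uniform in $s$. For $s$ below a small fixed $s_0$, we have $g(s)\ge(1-\delta/2)\alpha s^{a-1}/\Gamma(a)$, and the bracket is at least $-1+\delta/2$. For $s\ge s_0$, the bracket tends to zero uniformly and $g(s)\ge cs^{a-1}e^{-Ks}$. Hence $\theta^*+\Delta_n\in\mathcal M$ for large $n$.

*It is invisible in the triangle.* For $0\le j<n$, the variable $v$ at $z=j+K$ is imaginary. By (9), $|\Delta_n(j)|\le Cn^{-a-(1+\eta)\rho/2}$. Therefore $\|\Delta_n\|\le Cn^{-\eta\rho/2}\to0$.

*It has the prescribed limit.* By (10), $N^a\Delta_n(xN)/\alpha\to D_h(x)$ locally uniformly.

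To finish, use (7) and multiply a near maximizer by a factor slightly below one. This gives $h_L\in\mathcal H$ with $\inf h_L>-1$ and
$$\pm\int_{1/L}^L\big[x^{-a}\Psi_\pm(x)-x^{-a}-D_{h_L}(x)\big]dx\le1/L .$$
By Step 4 and part (i), the bracket has the sign $\pm$ everywhere. So $x^{-a}+D_{h_L}(x)\to x^{-a}\Psi_\pm(x)$ in $L^1_{\rm loc}$ as $L\to\infty$. These functions are monotone and the limit is continuous, so the convergence is locally uniform. Applying Step 4 with $L=L_n\to\infty$ slowly enough proves (ii). ∎

## 6. Prediction of Reserves

For the reserves we take conditionally centered errors, as in Definition 1 of Pešta and Okhrin (2014), and a slowly decaying variance. The range of $b$ below includes $2b=a<2$, where the variance of an increment is asymptotically proportional to its mean.

**Assumption M.** We have $1/2<b<1$ and $\mathsf EY_{i,0}^2<\infty$. Given the past of its row, $\varepsilon_{i,j}$ has mean zero and variance at most $C$.

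The conditional mean of $R_H$ given $\mathcal D_n$ is then
$$\mathcal R_H(\theta)=\sum_{i=0}^nY_{i,n-i}\Big(\prod_{j=n-i}^{H-1}(1+\theta_j)-1\Big).$$
Let $\widehat{\mathcal C}=\{\theta\in\mathcal M:\|\theta-\widehat\theta\|\le\log^2n\}$ and $s_n=n^{1-b}\log n$. Define the prediction bounds
$$\widehat R^-=\inf_{\theta\in\widehat{\mathcal C}}\mathcal R_H(\theta)-s_n,\qquad\widehat R^+=\sup_{\theta\in\widehat{\mathcal C}}\mathcal R_H(\theta)+s_n .$$

Fix $A>\sum_j\theta^*_j$ and let $\Theta_H=\{\theta\in\mathcal M:\sum_{j<H}\theta_j\le A\}$. Further, put
$$\bar y=\mathsf EY_{0,0}\prod_{j\ge0}(1+\theta_j^*),\qquad\Xi_\pm(x)=\int_0^x\frac{\Psi_\pm(u)-1}{u^a}\,du .$$
These integrals converge, because Theorems 5(i) and 7(ii) give $|\Psi_\pm(u)-1|\le Ce^{-1/(2u)}$ near zero.

**Theorem 8 (Optimal prediction bounds).** *Let Assumptions P, R and M hold.*

*(i) For any $H\ge n$, $\ \inf_{\theta\in\Theta_H}\mathsf P_\theta(\widehat R^-\le R_H\le\widehat R^+)\to1$.*

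*(ii) Let $H/n\to\lambda\in(1,\infty)$ and $\beta=2-a-\frac\rho\pi\arcsin(1/\lambda)$. Under $\theta^*$,*
$$\widehat R^+-\widehat R^-=n^{\beta+o_{\mathsf P}(1)}.$$
*Any interval $I_n$ computed from $\mathcal D_n$ whose length under $\theta^*$ is $O_{\mathsf P}(n^{\beta-\eta})$ for some $\eta>0$ satisfies $\inf_{\theta\in\mathcal B(1)}\mathsf P_\theta(R_H\in I_n)\to0$.*

*(iii) Let $H/N\to x\in(0,\infty)$. Under $\theta^*$,*
$$\frac{\widehat R^\pm-R_H}{\alpha\bar y\,nN^{1-a}}\ \xrightarrow{\ \mathsf P\ }\ \Xi_\pm(x).$$
*If a statistic $U_n$ satisfies $\liminf_n\inf_{\theta\in\Theta_H}\mathsf P_\theta(R_H\le U_n)\ge p$, then for every $\eta>0$,*
$$\liminf_n\mathsf P_{\theta^*}\Big(\frac{U_n-R_H}{\alpha\bar y\,nN^{1-a}}\ge\Xi_+(x)-\eta\Big)\ge p .$$
*The analogous statement holds for lower bounds, with $\Xi_-$.*

*Proof.* For $\theta\in\Theta_H$, the recursion
$$\mathsf EY_{i,j+1}^2\le[(1+\theta_j)^2+C(j+1)^{-2b}]\,\mathsf EY_{i,j}^2$$
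bounds the second moments up to year $H$. The difference $R_H-\mathcal R_H(\theta)$ is the sum of the orthogonal terms $(j+1)^{-b}Y_{i,j}\varepsilon_{i,j}\prod_{l=j+1}^{H-1}(1+\theta_l)$ over $n-i\le j<H$. Hence, uniformly over $\Theta_H$,
$$\mathsf E_\theta\big(R_H-\mathcal R_H(\theta)\big)^2\le C\sum_j\min(j+1,n+1)(j+1)^{-2b}\le Cn^{2-2b}.\tag{11}$$
Theorem 4(i) with $a=0$ shows that $\theta\in\widehat{\mathcal C}$ with probability tending to one, uniformly over $\Theta_H$. This proves (i).

Now let $H=O(N)$, $\theta\in\mathcal B(r_n)$ and $\Delta=\theta-\theta^*$. Put
$$\Sigma=\sum_{j=n}^{H-1}\Delta_j,\qquad\bar\Sigma=\sum_{j=n}^{H-1}|\Delta_j| .$$
Theorem 5(i) gives $\bar\Sigma\le Cn^{1-a}$. By the Cauchy–Schwarz inequality,
$$\sum_{j=n-i}^{n-1}|\Delta_j|\le r_n\Big(\sum_{j=n-i}^{n-1}w_j^{-1}\Big)^{1/2}\le Cr_n\sqrt{\frac{\log n}n}\,(n-i+1)^{1/2-b}=:\delta_i .$$
These bounds tend to zero uniformly, so $\mathcal B(r_n)\subset\Theta_H$ for large $n$. Since $\theta_j+\theta_j^*\le Cn^{-a}$ for $j\ge n$, they also give
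$$\prod_{j=n-i}^{H-1}\frac{1+\theta_j}{1+\theta_j^*}-1=\Sigma+o(1)\bar\Sigma+O(\delta_i).$$

In $\mathcal R_H(\theta)-\mathcal R_H(\theta^*)$, this quantity is multiplied by $\mathsf E_{\theta^*}[Y_{i,H}\mid\mathcal D_n]$. These multipliers are independent and have bounded second moments, and their common mean tends to $\bar y$. Therefore, under $\theta^*$ and uniformly over $\mathcal B(r_n)$,
$$\mathcal R_H(\theta)-\mathcal R_H(\theta^*)=\bar y\,n\Sigma+o_{\mathsf P}(n)\bar\Sigma+O_{\mathsf P}\big(r_nn^{1-b}\sqrt{\log n}\big).\tag{12}$$
With probability tending to one, $\mathcal B(1)\subset\widehat{\mathcal C}\subset\mathcal B(2\log^2n)$. We take $r_n=2\log^2n$.

(ii) Theorem 5(i) gives $n\bar\Sigma\le n^{\beta+o(1)}$ on $\mathcal B(r_n)$. The perturbation $\Delta$ of Theorem 5(ii) has $n\Sigma=n\bar\Sigma\ge n^{\beta-o(1)}$. Since $\beta>2-a-\rho/2=1-b$, the length of the interval follows from (12).

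For the second claim, fix an integer $L$ and let $\theta^{(l)}=\theta^*+l\Delta/\log n$ for $l=1,\dots,L$. By (12), the values $\mathcal R_H(\theta^{(l)})$ are at least $n^{\beta-o(1)}$ apart with $\mathsf P_{\theta^*}$-probability tending to one. So $I_n$ comes within $s_n$ of at most one of them. For some $l$, it comes within $s_n$ of $\mathcal R_H(\theta^{(l)})$ with probability at most $1/L+o(1)$.

This event depends only on $\mathcal D_n$, so by (1) the same bound holds under $\theta^{(l)}$. By (11), the coverage under $\theta^{(l)}$ is at most $1/L+o(1)$. Let $L\to\infty$.

(iii) By Theorem 5(i), $N^a|\Delta(uN)|\le Cu^{-a}e^{-1/(2u)}$ for $n\le uN\le H$. Hence $\bar\Sigma=O(N^{1-a})$. Theorem 7 and dominated convergence show that the supremum and the infimum of $\Sigma/(\alpha N^{1-a})$ tend to $\Xi_+(x)$ and $\Xi_-(x)$. This holds over $\mathcal B(1)$ and over $\mathcal B(r_n)$, and the limits are attained along $\theta_n^\pm$. Since $n^{1-b+o(1)}=o(nN^{1-a})$, the first claim follows from (11) and (12).

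Finally, the assumption on $U_n$ and (11) show that the event $\{U_n\ge\mathcal R_H(\theta_n^+)-s_n\}$ has probability at least $p-o(1)$ under $\theta_n^+$. It depends only on $\mathcal D_n$, so by (1) the same holds under $\theta^*$. Applying (12) to $\theta_n^+$, and then (11), gives the second claim. Lower bounds are treated with $\theta_n^-$. ∎

By (11), the process error is of order at most $n^{1-b}$. Part (ii) shows that an interval on this scale has worst-case coverage tending to zero as soon as the horizon exceeds the triangle by a fixed percentage. Part (iii) identifies the loading that a valid value at risk must carry at the critical horizon. Its leading term is the same at levels $75\%$ and $99.5\%$, and for every error law satisfying the assumptions.

## 7. Numerical Illustration

For $a=3/2$ the envelopes are elementary:
$$\Psi_-(x)=4\sqrt\pi\,x^{3/2}\sum_{l\ge1}(l\pi)^2e^{-x(l\pi)^2},\qquad\Psi_+(x)=4\sqrt\pi\,x^{3/2}\Big(\frac32+\sum_{\kappa>0:\ \tan\kappa=\kappa}(1+\kappa^2)e^{-x\kappa^2}\Big).$$

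| $x=H/N$ | 0.1 | 0.2 | 0.3 | 0.5 |
|---|---|---|---|---|
| $\Psi_-(x)$ | 0.998 | 0.879 | 0.596 | 0.178 |
| $\Psi_+(x)$ | 1.002 | 1.188 | 1.805 | 3.762 |

*Table 1: Limiting range of $\theta_H/\theta_H^*$ over the curves compatible with the triangle.*

The loss of information is abrupt. At $x=0.1$ the development is determined to within $0.2\%$. At $x=0.5$, curves that no test can distinguish differ by a factor of about $21$.

## 8. Conclusions and Discussion

Complete monotonicity retains most of the precision that motivates a parametric CMV model. Within the triangle it costs only $d_n$ parameters. Beyond the triangle it determines the development up to year $o(n\log n)$, and Theorem 7 describes exactly what remains at order $n\log n$. Any narrower forecast at that horizon comes from the choice of formula and not from the data.

The exponent $b$ need not be known for Corollary 6 and Theorem 8. Let $\widehat s^{\,2}$ be the sample variance of the link ratios in column $\lfloor n/2\rfloor$, and put $\widehat b=-\log\widehat s/\log n$. Then $(\widehat b-b)\log n=O_{\mathsf P}(1)$, so the estimated and the true norms are equivalent up to $O_{\mathsf P}(1)$ factors. The projection inequality becomes
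$$r^2\le O_{\mathsf P}(1)\,\langle\xi,\omega\Delta\rangle,\qquad\omega(z)=(z+1)^{2(\widehat b-b)}.$$
The proof of part 2 of Lemma 2 applies to $\omega\Delta$, and Lemma 3 then gives $r=O_{\mathsf P}(\log n)$. This is all that those two results require of $\widehat\theta$.

The results have limits. They are asymptotic, and $\log n$ is small for annual triangles, so Table 1 should not be read as a finite-sample approximation. We have treated proportional volatility with power decay. The square-root volatility with exponential decay in the data example of Pešta and Okhrin (2014) is not covered. Theorem 8 needs conditionally centered errors, whereas the earlier results allow serial correlation.

## References

Balabdaoui, F., de Fournas-Labrosse, G., 2020. Least squares estimation of a completely monotone pmf: From analysis to statistics. J. Statist. Plann. Inference 204.

Bertero, M., Boccacci, P., Pike, E.R., 1982. On the recovery and resolution of exponential relaxation rates from experimental data. Proc. R. Soc. Lond. A 383.

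Boor, J., 2006. Estimating tail development factors: What to do when the triangle runs out. CAS Forum, Winter.

Brown, H.J., Grabovsky, Y., 2024. On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.

Carneiro, E., Littmann, F., 2014. Extremal functions in de Branges and Euclidean spaces. Adv. Math. 260.

Carneiro, E., Littmann, F., 2017. Extremal functions in de Branges and Euclidean spaces, II. Amer. J. Math. 139.

Demanet, L., Townsend, A., 2019. Stable extrapolation of analytic functions. Found. Comput. Math. 19.

Donoho, D.L., 1988. One-sided inference about functionals of a density. Ann. Statist. 16.

Evans, J., 2015. Tail factor convergence in Sherman's inverse power curve loss development factor model. Variance 9.

Gao, F., Li, W.V., Wellner, J.A., 2010. How many Laplace transforms of probability measures are there? Proc. Amer. Math. Soc. 138.

Ghanem, R.B., Frappier, C., 1998. Explicit quadrature formulae for entire functions of exponential type. J. Approx. Theory 92.

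Gill, R.D., Levit, B.Y., 1995. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli 1.

Grozev, G.R., Rahman, Q.I., 1995. A quadrature formula with zeros of Bessel functions as nodes. Math. Comp. 64.

Herman, S.C., Shapland, M.R., et al., 2013. The estimation of loss development tail factors: A summary report. CAS E-Forum, Fall.

Jewell, N.P., 1982. Mixtures of exponential distributions. Ann. Statist. 10.

Mack, T., 1993. Distribution-free calculation of the standard error of chain ladder reserve estimates. ASTIN Bull. 23.

Merz, M., Wüthrich, M.V., 2013. Estimation of tail development factors in the paid-incurred chain reserving method. Variance 7.

Newman, D.J., 1964. Rational approximation to $|x|$. Michigan Math. J. 11.

Pešta, M., Okhrin, O., 2014. Conditional least squares and copulae in claims reserving for a single line of business. Insurance Math. Econom. 56. arXiv:1306.4529.

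Sherman, R.E., 1984. Extrapolating, smoothing, and interpolating development factors. Proc. Casualty Actuarial Society 71.

Stark, P.B., 1992. Inference in infinite-dimensional inverse problems: Discretization and duality. J. Geophys. Res. 97.

Steinmetz, J., Jentsch, C., 2022. Asymptotic theory for Mack's model. Insurance Math. Econom. 107.

Steinmetz, J., Jentsch, C., 2024. Bootstrap consistency for the Mack bootstrap. Insurance Math. Econom. 115.

Van Oirbeek, R., 2026. What paid triangles identify about reserve uncertainty: Information boundaries in loss reserving. arXiv:2610.41087.

Van Oirbeek, R., Verdonck, T., 2026. Conditional prediction for macro-level claims reserving: What a single paid triangle identifies. arXiv:2605.15896.

Whitney, H., 1943. Differentiable even functions. Duke Math. J. 10.
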